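# A Short Proof of the Variational Free Energy Formula for Stochastic Context Free Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosino, Watanabe and Watanabe gave the asymptotic variational free energy of a stochastic context free grammar with redundant nonterminals. We give an elementary proof of their theorem for all hyperparameters, with the $O(1)$ remainder in expectation. Their joint minimization over the growth rates of all rule counts is replaced by one inequality for each redundant nonterminal. We also state the nondegeneracy conditions that the theorem leaves implicit, and show that they cannot be dropped.

## 1 Introduction

A stochastic context free grammar (SCFG) with more nonterminals than the data require represents the true distribution in many ways. For such non-identifiable models, the Bayes free energy is not determined by the number of parameters [12]. The same is true of the free energy of variational Bayes [1, 2], a method applied to grammars in [6].

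The variational free energy was analyzed for Gaussian mixtures in [11] and for hidden Markov models in [3]. A general approach through the complete-data likelihood appears in [10], and [7] is a textbook account of the field. For mixtures, matching bounds and finer limits are now available [9, 8]. In that setting each redundant component contributes a separate term.

Hosino, Watanabe and Watanabe [4] treated SCFG, where a rule couples three nonterminals. Their argument assigns a power of the sample size to every expected count, minimizes over these exponents, and then minimizes a cubic in the number of active nonterminals. To our knowledge, no different proof has appeared.

In this paper we show that the coupling can be discarded. If the true nonterminals produce a redundant one with probability about $\varepsilon$, we pay a multiple of $\log(1/\varepsilon)$ for its rarity and a multiple of $\log(n\varepsilon)$ for estimating its rules. The two logarithms add up to $\log n$, so the smaller multiplier decides the answer.

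## 2 SCFG

There are $K$ nonterminals and $M$ terminals, and an observation is a string $x\in\{1,\dots,M\}^L$. Let $T$ be the set of ordered full binary trees with $L$ leaves. The hidden variable $y$ is a tree in $T$ whose nodes are labelled by nonterminals, with the start symbol $1$ at the root. An internal node labelled $i$ has children labelled $(j,k)$ with probability $a^i_{jk}$. A leaf labelled $i$ emits $m$ with probability $b_{im}$.

Write $\theta_e$ for the probability of a rule $e$ of either kind, and $u_e(x,y)$ for the number of times it is used, so that $\sum_e u_e=2L-1$. The learning machine is

$$
p(x,y|\theta)=\frac1{|T|}\prod_e\theta_e^{u_e(x,y)},\qquad p(x|\theta)=\sum_y p(x,y|\theta). \tag{1}
$$

Thus the tree is drawn uniformly and then labelled from the root down. The normalizing factor $1/|T|$ is not written in [4], and it cancels in (3) below.

We call the $2K$ probability vectors $a^i$ and $b_i$ the *rows* of $\theta$. A row $\rho$ has $d_\rho$ entries, where $d_\rho=K^2$ or $M$.

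## 3 Bayesian Learning and Variational Approximation

### 3.1 Bayesian Learning

Let $X^n=(X_1,\dots,X_n)$ be independent strings from the true distribution $p_0$, and let $\hat p$ be their empirical distribution. For a prior $\varphi$, the normalized Bayes free energy is $-\log\int p(X^n|\theta)\varphi(\theta)d\theta+\log p_0(X^n)$.

We control all likelihood ratios by

$$
\Lambda(X^n)=\max_p\sum_{s=1}^n\log\frac{p(X_s)}{p_0(X_s)},
$$

where $p$ ranges over nonnegative functions of total mass at most one. The maximum is attained at $\hat p$. The inequality $\log t\le t-1$ gives $\Lambda\le n\sum_x(\hat p(x)-p_0(x))^2/p_0(x)$, the sum being over the support of $p_0$. Hence

$$
\Lambda\ge0,\qquad E\Lambda\le M^L. \tag{2}
$$

### 3.2 Variational Bayes

Variational Bayes approximates the joint posterior by a product $q(Y^n)r(\theta)$. With $\langle\cdot\rangle$ denoting an average, the normalized variational free energy and its expectation are, as in [4, Eq. (3)],

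$$
f(X^n)=\min_{q,r}\Big\{\Big\langle\log\frac{q(Y^n)p_0(X^n)}{p(X^n,Y^n|\theta)}\Big\rangle_{qr}+\mathrm{KL}(r\|\varphi)\Big\},\qquad \overline F_v(n)=Ef(X^n). \tag{3}
$$

We use the two standard partial minimizations [1, 2]. Both follow from the nonnegativity of Kullback information.

For fixed $q$, put $N_e=\langle\sum_s u_e(X_s,Y_s)\rangle_q$. The terms of (3) that depend on $r$ have minimum

$$
I(N):=\min_r\Big\{\mathrm{KL}(r\|\varphi)-\sum_eN_e\langle\log\theta_e\rangle_r\Big\}=-\log\int\prod_e\theta_e^{N_e}\varphi(\theta)d\theta, \tag{4}
$$

attained at $r_N\propto\varphi\prod_e\theta_e^{N_e}$.

For fixed $r$, put $\tilde\theta_e=\exp\langle\log\theta_e\rangle_r$ and substitute these numbers into (1). The best $q$ is the product of the distributions $q(y|X_s)=p(X_s,y|\tilde\theta)/p(X_s|\tilde\theta)$. Therefore

$$
f(X^n)=\min_r\Big\{\mathrm{KL}(r\|\varphi)+\sum_{s=1}^n\log\frac{p_0(X_s)}{p(X_s|\tilde\theta)}\Big\}. \tag{5}
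$$

By Jensen's inequality $\tilde\theta_e\le\langle\theta_e\rangle_r$, so $p(\cdot|\tilde\theta)$ has mass at most one.

After (4), the objective is continuous in $q$ on a compact simplex, so a minimizing pair exists. We fix one for each sample. The *variational Bayes estimator* is its mean $\bar\theta=\langle\theta\rangle_r$.

## 4 Main Result

We work under the following conditions.

**(A1)** The true distribution has the form (1) with $K_0$ nonterminals and parameter $\theta^*=(a^*,b^*)$. It is nondegenerate: the entries of $\theta^*$ are positive and $L\ge4$.

**(A2)** The learning machine is (1) with $K\ge K_0$.

**(A3)** Under the prior, the rows are independent and symmetric Dirichlet. The hyperparameter $\alpha_\rho$ is $\phi_0>0$ for the rows $a^i$ and $\xi_0>0$ for the rows $b_i$.

**(A4)** The estimator is consistent. We require only the following weak form. There is $c>0$ such that, for all large $n$, with probability at least $c$ some set $S$ of $K_0$ nonterminals satisfies

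$$
\bar a^i_{jk}\ge c\quad(i\in S\cup\{1\};\ j,k\in S),\qquad \bar b_{im}\ge c\quad(i\in S;\ 1\le m\le M). \tag{6}
$$

Consistency is not defined in [4], where it serves to give the true rules counts of order $n$. Condition (6) holds if, up to relabelling, the estimates of the true rules converge in probability to $\theta^*$. It also holds if the estimator approaches grammars in which true nonterminals are split into weighted copies: take the heaviest copy of each. It places no condition on the redundant nonterminals.

Nondegeneracy is not printed among the hypotheses of [4]. The proof there asserts instead that the internal, leaf and emission counts of each nonterminal have the same order [4, Eq. (8)]. We do not assume this. Section 5 shows that the formula can fail without either part of nondegeneracy. The minimality of $K_0$, assumed in [4], will not be needed.

**Theorem 1** (Hosino, Watanabe and Watanabe [4])**.** *Under (A1)–(A4), $\overline F_v(n)=\overline\lambda\log n+O(1)$ as $n\to\infty$, where*

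$$
\overline\lambda=\begin{cases}
\dfrac{K_0(K_0^2-1)+K_0(M-1)}2+K_0(K^2-K_0^2)\phi_0 & \text{if }\phi_0\le\dfrac{K_0^2+KK_0+K^2+M-2}{2(K_0^2+KK_0)},\\[3mm]
\dfrac{K(K^2-1)+K(M-1)}2 & \text{otherwise.}
\end{cases} \tag{7}
$$

*Proof.* Constants in $O(1)$ and $\gtrsim$ depend neither on $n$ nor on the sample. Put

$$
D=\frac{K^2+M-2}2,\qquad \gamma=\big(\phi_0-\tfrac12\big)K_0(K+K_0),\qquad \kappa=\frac{K^2-1}2+(M-1)\min\big(\xi_0,\tfrac12\big).
$$

Then (7) reads $\overline\lambda=K_0D+(K-K_0)\min(\gamma,D)$. We prove the lower bound with

$$
\lambda=K_0D+(K-K_0)\min(\gamma,\kappa).
$$

This equals $\overline\lambda$ when $\xi_0\ge\frac12$. At the end we show that the hypotheses force equality for every $\xi_0$.

**The cost of a row.** For any counts $N_e\ge0$, put $A_\rho=\sum_{e\in\rho}(N_e+\alpha_\rho)$. The mean of $r_N$ is $\bar\theta_e=(N_e+\alpha_\rho)/A_\rho$. Up to a constant, row $\rho$ contributes $\log\Gamma(A_\rho)-\sum_{e\in\rho}\log\Gamma(A_\rho\bar\theta_e)$ to $I(N)$.

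As in [5, 11, 4], we apply Stirling's formula $\log\Gamma(t)=(t-\frac12)\log t-t+O(1)$, which is uniform for $t\ge\min(\phi_0,\xi_0)$. It gives

$$
I(N)=-\sum_eN_e\log\bar\theta_e+R+O(1), \tag{8}
$$

where

$$
R=\sum_\rho R_\rho,\qquad R_\rho=\frac{d_\rho-1}2\log A_\rho+\big(\alpha_\rho-\tfrac12\big)\sum_{e\in\rho}\log\frac1{\bar\theta_e}. \tag{9}
$$

Every entry of the row is at least $\alpha_\rho/A_\rho$, and one is at least $1/d_\rho$. So the last sum lies between $0$ and $(d_\rho-1)\log A_\rho+O(1)$, and

$$
R_\rho\ge(d_\rho-1)\min\big(\alpha_\rho,\tfrac12\big)\log A_\rho-O(1)\ge-O(1). \tag{10}
$$

**Lower bound for a good sample.** Take the minimizing pair $(q,r)$ and its counts. By (4) and (8),

$$
f=\Big\langle\log\frac{q(Y^n)p_0(X^n)}{p(X^n,Y^n|\bar\theta)}\Big\rangle_q+R+O(1)\ \ge\ R-\Lambda-O(1), \tag{11}
$$

since the average is at least $\log[p_0(X^n)/p(X^n|\bar\theta)]$. Call the sample *good* if (6) holds and $\hat p\ge p_0/2$. For large $n$ this has probability at least $c/2$. We claim that a good sample has $R\ge\lambda\log n-O(1)$.

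We first bound the row totals. The digamma function satisfies $\Psi(t)=\log t+O(1)$ for $t\ge\min(\phi_0,\xi_0)$, so

$$
\log\tilde\theta_e=\Psi(A_\rho\bar\theta_e)-\Psi(A_\rho)=\log\bar\theta_e+O(1).
$$

Hence $q(y|x)\ge p(x,y|\tilde\theta)\gtrsim p(x,y|\bar\theta)$. When $\hat p\ge p_0/2$, every string occurs $\gtrsim n$ times, and therefore

$$
A_\rho\gtrsim n\,P_{\bar\theta}(\text{row }\rho\text{ is used}). \tag{12}
$$

For $j\notin S$ define

$$
\varepsilon_j=\max\{\bar a^i_{jk},\ \bar a^i_{kj}\ :\ i\in S,\ 1\le k\le K\},\qquad\text{so that}\quad 1/n\lesssim\varepsilon_j\le1.
$$

Since $L\ge4$, each position at depth one or two is a leaf in some tree of $T$ and is internal in another. Given any tree containing the position, a position at depth one has label $i\in S$ with probability at least $\bar a^1_{ii}\ge c$. Likewise, a suitable position at depth two has label $j$ with probability at least $c\varepsilon_j$. So (12) gives

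$$
A_{a^i},A_{b_i}\gtrsim n\quad(i\in S),\qquad A_{a^j},A_{b_j}\gtrsim n\varepsilon_j\quad(j\notin S). \tag{13}
$$

By (6), (9) and (13), the rows of $S$ together cost

$$
K_0D\log n+\big(\phi_0-\tfrac12\big)\Sigma+O(1),\qquad\text{where}\quad \Sigma=\sum_{i\in S}\ \sum_{(j,k)\notin S\times S}\log\frac1{\bar a^i_{jk}}.
$$

Suppose $\phi_0\le\frac12$. Each of the $K_0(K^2-K_0^2)$ terms of $\Sigma$ is at most $\log n+O(1)$, so $(\phi_0-\frac12)\Sigma\ge(K-K_0)\gamma\log n-O(1)$. The other rows cost at least $-O(1)$ by (10), and the claim follows.

Suppose $\phi_0>\frac12$. Charge each term of $\Sigma$ to its left child if that child is outside $S$, and to its right child otherwise. Each $j\notin S$ receives $K_0(K+K_0)$ terms, each at least $\log(1/\varepsilon_j)$. By (10) and (13), its own two rows cost at least $\kappa\log(n\varepsilon_j)-O(1)$. The total attributed to $j$ is thus, up to a constant, at least

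$$
\gamma\log\frac1{\varepsilon_j}+\kappa\log(n\varepsilon_j)\ \ge\ \min(\gamma,\kappa)\log n-O(1), \tag{14}
$$

because both logarithms are bounded below and their sum is $\log n$. Summing over $j\notin S$ proves the claim.

**Lower bound in expectation.** Split $X^n$ into independent parts $U$ and $V$ of sizes $\lfloor n/2\rfloor$ and $n'=\lceil n/2\rceil$. By (5),

$$
f(X^n)\ge f(U)-\Lambda(V)\qquad\text{and}\qquad f(X^n)\ge f(V)-\Lambda(U).
$$

Use the first inequality when $U$ is good, which has probability $g\ge c/2$, and the second otherwise. By (2), (11), the claim and independence,

$$
\overline F_v(n)\ge g\lambda\log n+(1-g)\overline F_v(n')-O(1).
$$

So $\delta(n)=\max\{0,\lambda\log n-\overline F_v(n)\}$ satisfies $\delta(n)\le(1-c/2)\delta(n')+O(1)$ for large $n$. By induction it is bounded, that is,

$$
\overline F_v(n)\ge\lambda\log n-O(1). \tag{15}
$$

**Upper bound.** We use the complete-data comparison of [10]. Let $\theta^\circ$ be any parameter with $p(\cdot|\theta^\circ)=p_0$, and put $N_e=nE_{\theta^\circ}u_e$. Taking $q=p(Y^n|X^n,\theta^\circ)$ and $r=r_N$ in (3) gives

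$$
\overline F_v(n)\le\sum_eN_e\log\theta^\circ_e+I(N)=\sum_eN_e\log\frac{\theta^\circ_e}{\bar\theta_e}+R+O(1).
$$

Here $\bar\theta$ and $R$ are computed from these counts, and $0\log0=0$.

A row that is never used under $\theta^\circ$ contributes $O(1)$. In any other row, $N_e=N_\rho\theta^\circ_e$, where $N_\rho$ is a positive multiple of $n$. Its part of the last sum is at most $N_\rho\log(A_\rho/N_\rho)\le d_\rho\alpha_\rho$. Its entries $\bar\theta_e$ have order $1/n$ where $\theta^\circ_e=0$, and order one elsewhere. If $z_\rho$ is the number of zeros in row $\rho$ of $\theta^\circ$, then (9) yields

$$
\overline F_v(n)\le\sum_{\rho\text{ used}}\Big[\frac{d_\rho-1}2+\big(\alpha_\rho-\tfrac12\big)z_\rho\Big]\log n+O(1). \tag{16}
$$

We apply this to the two configurations identified in [4].

*Elimination.* Extend the rows of $\theta^*$ by zeros. Only the true rows are used, and the coefficient in (16) is $K_0D+(K-K_0)\gamma$.

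*Splitting.* Let $\pi(j)=j$ for $j\le K_0$ and $\pi(j)=1$ otherwise. Choose weights $w_j>0$ that sum to one on each fibre of $\pi$, and set

$$
a^i_{jk}=a^{*\pi(i)}_{\pi(j)\pi(k)}w_jw_k,\qquad b_i=b^*_{\pi(i)}.
$$

This grammar runs the true one and picks a copy of each non-root label independently, so it generates $p_0$. It has no zeros, and the coefficient is $KD$.

The smaller of the two coefficients is $\overline\lambda$. Hence $\overline F_v(n)\le\overline\lambda\log n+O(1)$.

Finally, suppose that $\lambda<\overline\lambda$. Then $K>K_0$ and $\kappa<\min(\gamma,D)$, so $M\ge2$ and $\xi_0<\frac12$. In the split grammar take $w_1=1-b^*_{11}$ and change the emissions as follows. Every $j>K_0$ emits only terminal $1$, while $b_{11}=0$ and $b_{1m}=b^*_{1m}/w_1$ for $m>1$. The weighted average of these rows is still $b_1^*$, so the grammar still generates $p_0$. It has $(K-K_0)(M-1)+1$ zeros, all in emission rows, and its coefficient in (16) is

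$$
K_0D+(K-K_0)\kappa+\xi_0-\tfrac12<\lambda.
$$

This contradicts (15). Hence $\lambda=\overline\lambda$. $\square$

## 5 Discussion

First, we compare the two proofs. Inequality (14) replaces both the minimization over $K+K^3$ exponents and the cubic in [4]. It also explains the threshold in (7), which is the equation $\gamma=D$. The counts need not grow like powers of $n$, rules between redundant nonterminals are never examined, and (2) replaces the limit theory of the likelihood ratio. The halving argument supplies the passage to expectations, which [4] does not address. The remaining remarks concern the hypotheses and are not used in the proof.

Second, (A4) has to be a condition on the parameter. By (5) and $\tilde\theta\le\bar\theta$,

$$
f+\Lambda\ge n\,\mathrm{KL}\big(\hat p\,\|\,p(\cdot|\bar\theta)\big)\ge0. \tag{17}
$$

Since (16) does not use (A4), this divergence has mean $O(\log n/n)$, and the estimated *distribution* is always consistent. Yet the last construction in the proof shows that (7) is false whenever $\lambda<\overline\lambda$. Any reading of (A4) under which the theorem is true must therefore exclude those hyperparameters, as (6) does.

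For other hyperparameters (A4) is automatic. Let $\xi_0>\frac12$ and $\phi_0>D+\frac12$. Outside an event of probability $O(1/n)$, (12) shows that both rows of every $j$ have total $\gtrsim n\bar a^1_{jj}$. Then (9) gives, for some $\eta>0$,

$$
R\ge KD\log n+\eta\sum_e\log(1/\bar\theta_e)-O(1).
$$

Take expectations in (11), using (17) on the exceptional event, and compare with $\overline F_v(n)\le KD\log n+O(1)$. It follows that the sum is bounded in probability, which implies (6).

Third, positivity cannot be dropped. Let $K=K_0=1$, $M=2$ and $b^*_1=(1,0)$. The estimator converges to $\theta^*$, but

$$
f=-\log\int b_{11}^{nL}\varphi(\theta)d\theta=\xi_0\log n+O(1),
$$

whereas (7) gives $\frac12$.

Fourth, $L\ge4$ cannot be weakened to $L\ge3$. Let $L=3$, $K_0=2$, $K=3$, $M=2$ and $\phi_0=\xi_0=1$, and take any positive true grammar whose letters are not i.i.d. Formula (7) gives $27/2$. Split nonterminal $1$ into copies $1$ and $3$ in the row $a^2$ only, and extend $a^1$ by five zeros. Then $3$ occurs only at leaves, and (16) gives the smaller coefficient $\frac{13}2+4+\frac32=12$.

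Condition (6) does hold in this example. By (17), outside an event of probability $O(\log n/n)$, we have $\hat p\ge p_0/2$ and $\bar a^1_{11}$ is bounded away from $1$. After exchanging $2$ and $3$ if necessary, (12) gives

$$
A_{a^1},A_{a^2}\gtrsim n,\qquad A_{b_j}\gtrsim n\bar a^2_{j3},\qquad A_{a^3}\gtrsim n\varepsilon,
$$

where $\varepsilon$ is the largest of the five entries of $\bar a^1$ that involve $3$. Hence $R\ge12\log n+\frac12\sum_e\log(1/\bar\theta_e)-O(1)$, with the sum over the rules not involving $3$. The comparison used above then yields (6).

For short strings one may instead grant, as [4, Eq. (8)] does, that the internal and leaf counts of each nonterminal have the same order, in the sense that $A_{a^j}\asymp A_{b_j}$. Then (13) follows from (12) and the bound $A_{a^j}+A_{b_j}\gtrsim A_{a^i}\max(\bar a^i_{jk},\bar a^i_{kj})$. Unused rows only remove nonnegative terms from (16). Under that assumption our proof needs no restriction on $L$.

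## 6 Conclusion

We proved the formula of [4] from one expansion of the Dirichlet integral and one inequality for each redundant nonterminal. Each true nonterminal contributes $D$ to the learning coefficient. Each redundant one contributes the smaller of $\gamma$, the cost of suppressing it, and $D$, the cost of using it.
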